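# Estimating Monte Carlo variance from many short runs of a Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling parallel chains, as the replicated batch means (RBM) estimator does, reduces the underestimation of the limiting Monte Carlo covariance $\Sigma$ when mixing is slow. We determine how much any estimator can gain in this way for deterministic-scan Gibbs samplers. The answer depends on the number of blocks, $d$. Suppose that $m$ stationary chains have length $n$, at most the relaxation time $\tau$. Under a fourth moment condition, $\Sigma$ can be estimated with uniformly vanishing relative error if and only if $H=n\min\{n,\log m\}^{2/d}$ is much larger than $\tau$. The minimax relative error decays exponentially in $(H/\tau)^{d/(d+2)}$. The upper bound holds for arbitrary targets and is attained by a signed combination of RBM estimators. The lower bound holds already for Gaussian targets and linear functions.

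## 1. Introduction

Parallel hardware makes it cheap to run more Markov chains, but does little to make each one longer. This is a difficulty for output analysis in Markov chain Monte Carlo (MCMC). The limiting variance of a Monte Carlo average is a sum of autocovariances over all lags, and a short run contains only the first few. We ask how far the number of chains can make up for their length.

Let $F$ be a target distribution on $\mathcal X$, and let $h:\mathcal X\to\mathbb R^p$ have mean $\mu$ under $F$. We observe $Y_{k,t}=h(X_{k,t})$ for $k\le m$ and $t\le n$, where the $m$ chains are independent and stationary. With $R_s=\operatorname{Cov}(Y_{1,1},Y_{1,1+s})$, the covariance matrix in the Markov chain central limit theorem is
$$\Sigma=R_0+\sum_{s\ge1}(R_s+R_s^T),$$
which we take to be positive definite. Together with $R_0$, it determines the effective sample size per iteration, and so the length that a run needs.

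Gupta and Vats (2020), extending Argon and Andradóttir (2006), estimate $\Sigma$ by replicated batch means (RBM). They prove consistency as $n\to\infty$, and show that under positive correlation RBM underestimates less than an average of single-chain estimators. Agarwal and Vats (2022) and Banerjee and Vats (2024) give multiple-chain versions of spectral and initial sequence estimators. Berg and Song (2023) use the shape of a reversible autocovariance sequence to estimate $\Sigma$ from one chain. The consistency results in these works fix the kernel and let the run grow. The spectral gap estimators of Hsu et al. (2019) likewise use a run longer than the relaxation time. Margossian et al. (2021) treat many short chains, but with the aim of diagnosing nonstationarity.

The first experiment of Gupta and Vats lies partly outside this theory. It uses a two-block Gibbs sampler, started in stationarity, and its shortest runs do not exceed the relaxation time $\tau$. There RBM improves on averaging but still falls well short. Could a better estimator, given enough chains, recover $\Sigma$?

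We answer this for deterministic-scan Gibbs samplers with any fixed number $d\ge2$ of blocks. For $n\le\tau$, uniformly consistent estimation is possible exactly when
$$n\gg\max\left\{\frac{\tau}{(\log m)^{2/d}},\ \tau^{d/(d+2)}\right\}.\tag{1}$$
So $\Sigma$ can be recovered from runs that are a vanishing fraction of the relaxation time. The saving is a power of $\log m$ set by the number of blocks, and no number of chains compensates for a length below $\tau^{d/(d+2)}$. We also find the minimax error above the threshold, up to constants in the exponent. We know of no earlier bounds of either kind for Gibbs samplers in this regime.

The proofs draw on several known ideas. Signed combinations of batch sizes appear in Liu and Flegal (2018) and Vats and Flegal (2022). Delyon and Delyon (1999) confined the numerical range of a product of projections to a region with a corner at 1, and Swartworth et al. (2023) found the exact region. Polynomial growth at a corner goes back to Szegő (1925), and Beckermann (2005) used Faber polynomials on numerical ranges. On an interval, the effect of restricting coefficients was studied by Borwein and Erdélyi (1997), and a related extrapolation problem by Brown and Grabovsky (2024). Our lower bound matches moments, as in Lepski et al. (1999) and Wu and Yang (2016), with complex weights that are realized by Gaussian Gibbs samplers.

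Section 2 defines the estimator and states the main results. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the appendix.

## 2. Batch-means estimators for short chains

For $1\le b\le n$, put $a=\lfloor n/b\rfloor$. Let $\bar Y_{k,l}$ be the mean of the $l$th batch of $b$ consecutive outputs in chain $k$, and let $\hat\mu_b$ be the average of these $am$ batch means. The RBM estimator is
$$\hat\Sigma_{R,b}=\frac{b}{am-1}\sum_{k=1}^m\sum_{l=1}^a(\bar Y_{k,l}-\hat\mu_b)(\bar Y_{k,l}-\hat\mu_b)^T.$$
The choice $b=n$ gives the usual between-chain estimator. As $m\to\infty$, $\hat\Sigma_{R,b}$ converges to $V_b=b\operatorname{Var}(\bar Y_{1,1})$, so additional chains do not remove its bias.

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let $P_i$ be conditional expectation under $F$ given all blocks but the $i$th. Each $P_i$ is an orthogonal projection on $L_0^2(F)$, the square-integrable functions with mean zero. One sweep of the deterministic-scan Gibbs sampler has Markov operator $T=P_1\cdots P_d$.

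**Assumption 1.** The chains are independent stationary runs of this sampler, and $\|T\|\le1-1/\tau$ on $L_0^2(F)$.

**Assumption 2.** For all $u\ne0$ and $b\le n$, the mean of $u^TY_{1,1},\dots,u^TY_{1,b}$ has kurtosis at most $\kappa$.

Gaussian output satisfies Assumption 2 with $\kappa=3$. Throughout, $m,n\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $\asymp$ denotes equality up to such constants. Put
$$\theta=\frac\pi2-\frac\pi d,\qquad\alpha=1+\frac2d,\qquad L=\min\{n,\log m\},\qquad H=nL^{2/d}.$$

### 2.1 Extrapolated replicated batch means

A real polynomial $r(\lambda)=\sum_{s<n}r_s\lambda^s$ with $r(1)=1$ defines the estimator
$$\sum_{b=1}^nc_b\hat\Sigma_{R,b},\qquad c_b=b(r_{b-1}-r_b),\quad r_n=0.\tag{2}$$
The weights sum to one. A mode of $T$ with eigenvalue $\lambda$ contributes to the bias in proportion to $r(\lambda)$, while the noise is governed by $\sum|c_b|$.

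To balance the two, consider the circular sector
$$\mathcal K=\{te^{i\varphi}:0\le t\le2,\ |\varphi|\le\theta\}.$$
Let $q_\ell$ minimize $\max_{y\in\mathcal K}|yq(y)|$ among real polynomials $q$ of degree less than $\ell$ with $q(0)=1$. Put $D=\lceil L/10\rceil$ and $N=\lfloor n/(D+1)\rfloor$. For an integer $1\le j\le D$, set $\ell=\lfloor D/j\rfloor$ and
$$r(\lambda)=q_\ell(1-\lambda^N)^j\left(\frac1N\sum_{s=0}^{N-1}\lambda^s\right)^2.\tag{3}$$
Its degree is at most $N(D+1)-2<n$. We call the resulting estimator (2) the *extrapolated RBM estimator* of order $j$, written $\hat\Sigma_{E,j}$. Its weights depend only on $m,n,d$ and $j$.

The factor $L^{2/d}$ arises as follows. The sector $\mathcal K$ has exterior angle $\alpha\pi$ at its vertex, so a polynomial of degree $D$ can resolve distances $D^{-\alpha}$ there. Its coefficients grow exponentially in $D$, which limits $D$ to order $L$. With steps of length $N\asymp n/D$, the estimator reaches time scales of order $ND^\alpha\asymp H$.

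### 2.2 Main results

The first theorem bounds the relative error in operator norm. It is proved in Appendix A.1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $n\le\tau$. For $1\le j\le D$,*
$$\mathrm E\left\|\Sigma^{-1/2}\hat\Sigma_{E,j}\Sigma^{-1/2}-I\right\|\le\left(\frac{Cj^\alpha\tau}{H}\right)^j+\frac{Cp\sqrt\kappa}{m^{1/4}}.$$

**Remark 1.** When $n\le\tau$, the condition $H/\tau\to\infty$ forces $m\to\infty$. Hence $\hat\Sigma_{E,1}$ is consistent in relative error under (1), for fixed $p$ and $\kappa$. It needs no knowledge of $\tau$.

The second theorem, proved in Appendix A.3, shows that no estimator reaches further.

**Theorem 2.** *There is $\tau_0=\tau_0(d)$ such that the following holds for $\tau\ge\max\{n,\tau_0\}$. There exist a Gaussian target whose $d$-block Gibbs sampler satisfies Assumption 1, and two real linear functions $h_+,h_-$, for which*

*(a) the laws of the two $m\times n$ output arrays are within $1/m$ in total variation;*

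*(b) the limiting variances satisfy*
$$\frac{\Sigma_+}{\Sigma_-}-1\ge c\max\left\{1,\frac\tau H\right\}\exp\left\{-C\left(\frac H\tau\right)^{d/(d+2)}\right\}.$$

For $p=1$ and fixed $\kappa\ge3$, define the minimax relative error
$$\mathcal R(m,n,\tau)=\inf_{\hat\Sigma}\ \sup_{F,h}\ \mathrm E\big|\hat\Sigma/\Sigma-1\big|.$$
The infimum is over all measurable functions of the output. The supremum is over all $d$-block samplers and functions that satisfy Assumptions 1 and 2. The estimator $\hat\Sigma=0$ shows that $\mathcal R\le1$.

**Theorem 3.** *For $\tau\ge\max\{n,\tau_0\}$,*
$$c\exp\left\{-C\left(\frac H\tau\right)^{d/(d+2)}\right\}\le\mathcal R(m,n,\tau)\le C\sqrt\kappa\,\exp\left\{-c\left(\frac H\tau\right)^{d/(d+2)}\right\}.$$
*In particular, $\mathcal R\to0$ if and only if (1) holds. If $H/\tau\to0$, then $\mathcal R\to1$.*

**Remark 2.** Observing the states does not help if $F$ and $h$ are otherwise unknown. In Theorem 2, identify each block with $[0,1)$ so that its marginal is uniform. Cut it into $J$ equal intervals, permute these at random, and rotate each by an independent uniform amount. This relabelling gives another Gibbs sampler with the same $\tau$ and the same output. The $mn$ observed values of a block are almost surely distinct. So, as $J\to\infty$, the relabelled states converge in total variation to independent uniforms that are independent of the output. The lower bounds of Theorem 3 therefore persist.

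## 3. Examples

### 3.1 Two normal components

Take the bivariate normal target with unit variances and correlation $\varrho\in(0,1)$, and let $h$ be the first coordinate. Then $\tau=1/(1-\varrho)$ and $\Sigma=(1+\varrho^2)/(1-\varrho^2)\ge\tau/2$. The slow setting of Gupta and Vats has $\tau=1000$, with runs as short as $n=500$.

Since $\mathrm E\hat\Sigma_{R,b}\le2b$, every estimator of the form (2) satisfies
$$\mathrm E|\hat\Sigma|/\Sigma\le\frac{4n}{\tau}\sum_b|c_b|.$$
When $n/\tau\to0$, RBM, its lugsail version and the between-chain estimator thus recover a vanishing fraction of $\Sigma$, whatever $m$ is. In contrast, $\hat\Sigma_{E,1}/\Sigma\to1$ in probability once $n\gg\max\{\tau/\log m,\sqrt\tau\}$.

### 3.2 Gaussian samplers with rotating modes

With three or more blocks, a slow mode can rotate as it decays. The next result, proved in Appendix A.2, shows that Gaussian targets nearly attain the angle $\theta$. Part (b) lets each mode be given an arbitrary complex weight.

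**Result 1.** *There is $\rho_0=\rho_0(d)\in(0,1/(2d)]$ with the following property. Let*
$$0<\gamma\le|\zeta|\le\rho_0,\qquad|\arg\zeta|\le(1-\gamma)\theta,\qquad\lambda=(1-\zeta)^d.$$
*Then there is a Gaussian target on $(\mathbb R^2)^d$, with $\|T\|\le1-c\gamma$, such that*

*(a) some linear function has $R_s=\operatorname{Re}\lambda^s$ for all $s\ge0$;*

*(b) for each $w\in\mathbb C$, there are two linear functions with $\Sigma_\pm\le C|w|$ and*
$$R_s^+-R_s^-=(1+\mathbf 1_{\{s=0\}})\operatorname{Re}\{w(1-\lambda)\lambda^s\},\qquad s\ge0.$$

### 3.3 Random scans and general chains

Theorem 1 also holds, with $d=2$, for every reversible chain whose spectrum on $L_0^2(F)$ lies in $[0,1-1/\tau]$; see the end of Appendix A.1. This covers the random-scan sampler $d^{-1}\sum_iP_i$. By Lemma 1(a) below, the two scans have the same relaxation time up to constants depending on $d$ (compare Chlebicka et al., 2025). Yet with unlimited chains, the random scan needs only $n\gg\tau^{1/2}$ to estimate its own $\Sigma$. A three-block deterministic scan needs $n\gg\tau^{3/5}$ in the worst case.

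For general chains there is no saving at all. On $\mathbb R^n$, let $X_{t+1}=\varrho UX_t+\sqrt{1-\varrho^2}\,\epsilon_t$, where $U$ is the cyclic shift, the $\epsilon_t$ are standard normal and $\varrho=1-1/\tau$. The Markov operator has norm $\varrho$ on $L_0^2$. Any $n$ consecutive values of the first coordinate are independent standard normals. For $n\le\tau$, however, its limiting variance is
$$\frac{1+\varrho^n}{1-\varrho^n}\ge\max\left\{\frac53,\frac\tau n\right\}.$$

## 4. Discussion

Short stationary runs of a Gibbs sampler carry information about $\Sigma$ on time scales up to $n\min\{n,\log m\}^{2/d}$. Linear combinations of RBM estimators are enough to extract it.

The results identify orders of magnitude. The constants in the two exponents of Theorem 3 do not match, and we make no claim that (3) improves on lugsail RBM with five or ten chains. Stationary starts are assumed, so the cost of burn-in is not counted. The results also concern $\Sigma$, which describes the sampler. The variance of the present short-run average is $V_n/(mn)$, and the between-chain estimator already estimates it when $m$ is large.

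Conditionally independent coordinates that are updated consecutively form a single block. A bipartite model scanned one class at a time therefore has $d=2$, however many coordinates it contains. Finding the exponent for a given interaction graph and scan order remains open.

## Appendix A. Preliminaries

Hilbert spaces are complexified, with inner products linear in the first argument. Besides the two-constants theorem for subharmonic functions, we use three published results.

* **Crouzeix and Palencia (2017).** For a bounded operator $S$ and a polynomial $q$, $\|q(S)\|\le(1+\sqrt2)\sup_{W(S)}|q|$, where $W(S)=\{\langle Sx,x\rangle:\|x\|=1\}$.
* **Kövari and Pommerenke (1967).** Let $\Phi$ map the exterior of a compact convex set conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $\Psi_\ell$, the polynomial part of $\Phi^\ell$, satisfies $|\Psi_\ell-\Phi^\ell|\le1$ outside the set. Hence $|\Psi_\ell|\le2$ on the set.
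* **The Bernstein–Walsh inequality.** A polynomial of degree at most $M$ that is bounded by 1 on $[0,\rho]$ is bounded by $7^M$ on the disc $|y|\le\rho$.

The first lemma collects known properties of products of projections. We include a short proof.

**Lemma 1.** *Let $P_1,\dots,P_d$ be orthogonal projections, $T=P_1\cdots P_d$ and $\mathcal E(x)=\sum_i\|x-P_ix\|^2$.*

*(a) For all $x,y$,*
$$\|x\|^2-\|Tx\|^2\asymp\operatorname{Re}\langle(I-T)x,x\rangle\asymp\mathcal E(x),\qquad|\langle(I-T)x,y\rangle|\le C\sqrt{\mathcal E(x)\mathcal E(y)}.$$

*(b) If $P_1x=x$, $\|x\|=1$ and $\lambda=\langle Tx,x\rangle$, then $1-\lambda^N\in\mathcal K$ for every $N\ge1$.*

*Proof.* Put $x_{d+1}=x$, $x_i=P_ix_{i+1}$ and $e_i=x_{i+1}-x_i\in\ker P_i$. Then
$$x-Tx=\sum_ie_i,\qquad\|x\|^2-\|Tx\|^2=\sum_i\|e_i\|^2.$$
Since $e_i=(I-P_i)(x-\sum_{l>i}e_l)$, the numbers $\|e_i\|$ and $\|x-P_ix\|$ differ by at most $\sum_{l>i}\|e_l\|$. Downward induction gives $\sum\|e_i\|^2\asymp\mathcal E(x)$. Part (a) now follows from
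$$2\operatorname{Re}\langle(I-T)x,x\rangle=\sum_i\|e_i\|^2+\Big\|\sum_ie_i\Big\|^2,\qquad\langle(I-T)x,y\rangle=\sum_i\langle e_i,y-P_iy\rangle.$$

For (b), put $y_i=x-x_i$. We have $\lambda=\langle x_2,x\rangle$ and $e_i=y_i-y_{i+1}\perp x_i$. Therefore
$$1-\lambda=\sum_{i=2}^d\langle e_i,y_i\rangle=\sum_{i=2}^d\|y_i\|^2-\sum_{i=2}^{d-1}\langle y_{i+1},y_i\rangle.$$
The adjacency matrix of a path on $d-1$ vertices has norm $2\cos(\pi/d)=2\sin\theta$. So the last sum has modulus at most $\sin\theta\sum_{i=2}^d\|y_i\|^2$, and $1-\lambda\in\mathcal K$. Applying this to the projections $P_i^{\otimes N}$ and the vector $x^{\otimes N}$ gives $1-\lambda^N\in\mathcal K$. ∎

**Lemma 2.** *We have $\max_{\mathcal K}|yq_\ell(y)|\le2(16/\ell)^\alpha$, and $|q_\ell(y)|\le7^\ell$ for $|y|\le2$.*

*Proof.* The competitor $q=1$ shows that $|yq_\ell(y)|\le2$ on $\mathcal K\supseteq[0,2]$. This proves the first bound for $\ell\le16$. It also gives the second, by Bernstein–Walsh on $|y|=2$ and the maximum principle.

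Let $\ell>16$, and take $\Phi$ and $\Psi_\ell$ for the set $\mathcal K$. Define $v(y)=\operatorname{Re}\{(-y)^{1/\alpha}\}$ where $|\arg(-y)|<\pi-\theta=\alpha\pi/2$, and $v=0$ elsewhere. This function is continuous and subharmonic, and it vanishes on $\mathcal K$. On $|y|=3$ we have $v\le3$ and $\log|\Phi|\ge\log(3/2)$, because $\mathcal K$ lies in the disc of radius 2. By the maximum principle, $\log|\Phi|\ge v/8$ on $\{|y|\le3\}\setminus\mathcal K$.

With $t=(16/\ell)^\alpha$, it follows that $|\Psi_\ell(-t)|\ge e^2-1>6$. The polynomial
$$q(y)=\frac{t}{y+t}\cdot\frac{\Psi_\ell(y)-\Psi_\ell(-t)}{\Psi_\ell(0)-\Psi_\ell(-t)}$$
is real by symmetry, has degree $\ell-1$, and equals 1 at 0. On $\mathcal K$ the second factor has modulus at most 2, and $|y|\le|y+t|$. Thus $|yq(y)|\le2t$. ∎

**Lemma 3.** *Let $0<\gamma\le\eta\le\rho/2\le1/2$ and*
$$\Omega=\{\zeta:\eta\le|\zeta|\le\rho,\ |\arg\zeta|\le(1-\gamma)\theta\}.$$
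*Every polynomial $q$ of degree at most $M$ satisfies*
$$\max_{|\zeta|\le2\eta}|q|\le\exp\{CM(\eta/\rho)^{1/\alpha}\}\max_\Omega|q|.$$

*Proof.* Normalize $\max_\Omega|q|=1$ and put $u=M^{-1}\log|q|$. Let $G\ge0$ be the maximum of $u$ on the full sector $|\zeta|\le\rho$, $|\arg\zeta|\le(1-\gamma)\theta$. By Bernstein–Walsh, $u\le G+2$ on $|\zeta|\le\rho$.

The map $\zeta\mapsto(-\zeta/\rho)^\nu$, with
$$\nu=\frac{\pi}{2\{\pi-(1-\gamma)\theta\}}\ge\frac1\alpha-\gamma,$$
sends the rest of this disc onto the right half of the unit disc. There the semicircle has harmonic measure $(4/\pi)\operatorname{Re}\arctan z\le2|z|$ at $z$. The two-constants theorem gives $u(\zeta)\le G+4(|\zeta|/\rho)^\nu$. Since $(\eta/\rho)^{-\gamma}\le\gamma^{-\gamma}\le2$,
$$u\le G+C(\eta/\rho)^{1/\alpha}\quad\text{on }|\zeta|\le2\eta.\tag{4}$$

If $G>0$, it is attained in $|\zeta|<\eta$. Seen from any such point, the slit $[\eta,2\eta]$ has harmonic measure at least an absolute constant $c_0>0$ in the slit disc of radius $2\eta$. As $u\le0$ on the slit,
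$$G\le(1-c_0)\{G+C(\eta/\rho)^{1/\alpha}\}.$$
Hence $G\le C(\eta/\rho)^{1/\alpha}$, and (4) completes the proof. ∎

### A.1 Error of extrapolated RBM

*Proof of Theorem 1.* By linear equivariance, assume $\Sigma=I$. Fix a unit vector $u\in\mathbb R^p$, and put $f=u^T(h-\mu)$ and $g=(I-T)^{-1}f$. Then
$$1=u^T\Sigma u=2\langle f,g\rangle-\|f\|^2=\|g\|^2-\|Tg\|^2.$$
Assumption 1 and Lemma 1(a) give
$$\|g\|^2\le\tau,\qquad|\langle f,x\rangle|\le C\sqrt{\mathcal E(x)}\quad\text{for all }x.\tag{5}$$

*Bias.* We have
$$1-u^TV_bu=2\sum_{s\ge1}\min\{1,s/b\}\langle f,T^sf\rangle=\frac2b\sum_{t=0}^{b-1}\langle f,T^{t+1}g\rangle.$$
Since $\sum_bc_b=1$ and $\sum_{b>t}c_b/b=r_t$,
$$1-\sum_bc_b\,u^TV_bu=2\langle f,x\rangle,\qquad x=r(T)Tg.\tag{6}$$

Let $S$ be the restriction of $T$ to the range of $P_1$. This subspace is invariant and contains $Tg$. For $\lambda\in W(S)$, Lemma 1(b) puts $y=1-\lambda^N$ in $\mathcal K$. Also $|y|\ge1-e^{-N/\tau}\ge N/(2\tau)$, because $N\le\tau$. Set
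$$\beta=\frac{4\tau}{N}\left(\frac{16}{\ell}\right)^\alpha.$$
Lemma 2 gives $|q_\ell(y)|\le\beta$ and $|yq_\ell(y)|/N\le\beta/\tau$. The average in (3) has modulus at most 1, and its product with $1-\lambda$ is $y/N$. Therefore
$$|r(\lambda)|\le\beta^j,\qquad|(1-\lambda)r(\lambda)|\le\beta^j/\tau\qquad\text{on }W(S).$$
By Lemma 1(a), the Crouzeix–Palencia theorem and (5),
$$\mathcal E(x)\le C\|(I-S)x\|\,\|x\|\le C\beta^{2j}\|g\|^2/\tau\le C\beta^{2j}.$$
So (5) and (6) give $\|I-\sum_bc_bV_b\|\le C\beta^j$. Finally, $N\ge n/(4D)$ and $\ell\ge D/(2j)$ imply $\beta\le Cj^\alpha\tau/H$.

*Size of the weights.* On the unit circle, $|q_\ell(1-\lambda^N)^j|\le7^D$. The function $(1-\lambda)(N^{-1}\sum_{s<N}\lambda^s)^2$ has $L^2$ norm at most $2N^{-3/2}$ for normalized arc length. By Cauchy–Schwarz and Parseval,
$$\sum_b|c_b|\le n^{3/2}\|(1-\lambda)r\|_{L^2}\le2(4D)^{3/2}7^D\le Cm^{1/4}.\tag{7}$$
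The last step uses $D\le1+(\log m)/10$ and $\log7<2$.

*Noise.* We first show $\|V_b\|\le C$, by the resolvent method of Kipnis and Varadhan (1986). Let $g_b=\{(1+1/b)I-T\}^{-1}f$. By (5),
$$\|g_b\|^2/b+\langle(I-T)g_b,g_b\rangle=\langle f,g_b\rangle\le C\sqrt{\mathcal E(g_b)}.$$
Lemma 1(a) then gives $\mathcal E(g_b)\le C$ and $\|g_b\|^2\le Cb$. For one stationary chain,
$$\sum_{t=1}^bf(X_t)=\sum_{t=1}^b\{g_b(X_{t+1})-Tg_b(X_t)\}+g_b(X_1)-g_b(X_{b+1})+\frac1b\sum_{t=1}^bg_b(X_t).$$
The terms in braces are martingale differences with variance $\|g_b\|^2-\|Tg_b\|^2\le C$. The whole sum thus has variance at most $Cb$, as claimed.

Put $Z_{k,l}=\sqrt b(\bar Y_{k,l}-\mu)$, with overall mean $\bar Z$. Then
$$\hat\Sigma_{R,b}=\frac{am}{am-1}\left(\frac1m\sum_k\frac1a\sum_lZ_{k,l}Z_{k,l}^T-\bar Z\bar Z^T\right).$$
The first term in parentheses averages $m$ independent matrices with mean $V_b$. By Assumption 2, each has mean squared Frobenius norm at most $\mathrm E\|Z_{1,1}\|^4\le C\kappa p^2$. Also $\mathrm E\|\bar Z\|^2\le Cp/m$. Hence
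$$\mathrm E\|\hat\Sigma_{R,b}-V_b\|\le Cp\sqrt{\kappa/m}.$$
Multiplying by (7) and adding the bias proves the theorem. ∎

For the reversible chains of Section 3.3, the spectral theorem replaces Lemma 1. If $\nu_f$ is the spectral measure of $f$, then $\int(1+\lambda)(1-\lambda)^{-1}d\nu_f=1$. The quantity (6) equals $2\int\lambda r(\lambda)(1-\lambda)^{-1}d\nu_f$, which has modulus at most $\beta^j$. Moreover $u^TV_bu\le1$, and the rest of the proof is unchanged.

### A.2 Construction of the Gaussian samplers

*Proof of Result 1.* Let $\omega=e^{2\pi i/d}$, $z=1-\zeta$ and $\epsilon=\gamma|\zeta|/3$. We have $|\arg(\zeta-\epsilon)|\le\theta$. This is immediate for $d=2$, and for $d\ge3$ it follows from $\sin(\gamma\theta)\ge\gamma/3$.

The convex hull of the $d$th roots of unity has half-angle $\theta$ at 1. For small $\rho_0$, it therefore contains
$$\frac{z}{1-\epsilon}=1-\frac{\zeta-\epsilon}{1-\epsilon}.$$
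Since the roots of unity average to zero, we can write $z=\sum_{l=0}^{d-1}\pi_l\omega^l$ with $\sum\pi_l=1$ and all $\pi_l\ge\epsilon/d$. For small $\rho_0$ we also have $\pi_0\ge1/2$ and $|\omega^l-z|\ge c$ for $l\ne0$. In addition,
$$\sigma^2:=1-|z|^2\asymp|\zeta|\asymp|1-\lambda|.$$

In $\mathbb C^d$, put $v_i=(\sqrt{\pi_l}\,\omega^{il})_{l=0}^{d-1}$ for $i=1,\dots,d+1$. These are unit vectors with $v_{d+1}=v_1$ and $\langle v_{i+1},v_i\rangle=z$. The vector $e_i=v_{i+1}-zv_i$ is orthogonal to $v_i$ and has norm $\sigma$. Let $\Pi_i$ be the orthogonal projection onto $e_i^\perp$, and put $\Pi=\Pi_1\cdots\Pi_d$. Then $\Pi_iv_{i+1}=zv_i$, so
$$\Pi v_1=\lambda v_1,\qquad\Pi e_d=0,\qquad\langle v_1,e_d\rangle=\sigma^2.\tag{8}$$
Orthogonality of characters gives
$$\sum_i\|x-\Pi_ix\|^2=\frac d{\sigma^2}\sum_l\pi_l|\omega^l-z|^2|x_l|^2\ge c\gamma\|x\|^2.$$
Here we used $|\zeta|\ge\gamma$ for $l=0$, and $\pi_l\ge\epsilon/d$ for $l\ne0$. Thus $e_1,\dots,e_d$ is a basis, and $\|\Pi\|\le1-c\gamma$ by Lemma 1(a).

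Let $X$ be standard normal on $\mathbb C^d=\mathbb R^{2d}$. Write $X=\sum_i\xi_ie_i$, and take $\xi_1,\dots,\xi_d$ as the blocks. Conditioning on all blocks but $\xi_i$ is the same as conditioning on $\Pi_iX$. So, as in Amit (1991), the linear function $f_x=\operatorname{Re}\langle x,X\rangle$ satisfies $P_if_x=f_{\Pi_ix}$. Its autocovariances are $\operatorname{Re}\langle\Pi^sx,x\rangle$.

Consecutive states are jointly Gaussian, so their maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence $\|T\|=\|\Pi\|$. Part (a) follows by taking $x=v_1$.

For (b), with $w\ne0$, take $x=\beta_1v_1\pm\beta_2e_d$, where
$$\beta_1=|w(1-\lambda)|^{1/2},\qquad\bar\beta_2=\frac{w(1-\lambda)}{2\sigma^2\beta_1}.$$
The formula for $R_s^+-R_s^-$ follows from (8). The two summands of $x$ have limiting variances
$$\beta_1^2\operatorname{Re}\frac{1+\lambda}{1-\lambda}\le2|w|\qquad\text{and}\qquad|\beta_2|^2\sigma^2\le C|w|.$$
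The limiting standard deviation is a seminorm, so $\Sigma_\pm\le C|w|$. ∎

### A.3 Proof of Theorem 2

We may assume $L\ge L_0$ for a large integer $L_0=L_0(d)$. Otherwise, increase $n$ to $\max\{n,L_0\}$ and $m$ to $\max\{m,\lceil e^{L_0}\rceil\}$, taking $\tau_0=L_0$. This changes $H$ by a bounded factor, and discarding data cannot increase total variation.

Choose $\gamma=C/\tau$ so that the samplers of Result 1 satisfy Assumption 1. Put
$$\rho=\rho_0L/n,\qquad\eta=\max\{\gamma,1/H\},\qquad M=\lceil3dL\rceil.$$
Since $n\le\tau$, we have $\eta/\rho\le C/L\le1/2$. Lemma 3 therefore applies. Result 1 applies at every point of its set $\Omega$, and at $\zeta=\gamma$.

*Matching moments.* By Cauchy's estimate, every polynomial $q$ satisfies
$$\frac{|q(\gamma)-q(0)|}{\gamma}\le\frac1\eta\max_{|\zeta|\le2\eta}|q|.\tag{9}$$
Also $M(\eta/\rho)^{1/\alpha}\le C(H\eta)^{1/\alpha}\le C\{1+(H/\tau)^{1/\alpha}\}$. Give the polynomials of degree at most $M$ the supremum norm on $\Omega$. By Lemma 3, the functional $q\mapsto\{q(\gamma)-q(0)\}/\gamma$ then has norm at most
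$$A=\eta^{-1}\exp\big[C\{1+(H/\tau)^{1/\alpha}\}\big].$$
In finite dimensions, the dual unit ball is the absolutely convex hull of the point evaluations. So there are finitely many $\zeta_i\in\Omega$ and $w_i\in\mathbb C$, with $\sum|w_i|\le A$, such that
$$\mathcal Lq:=\frac{q(\gamma)-q(0)}{\gamma}+\sum_iw_iq(\zeta_i)$$
vanishes whenever $\deg q\le M$. In particular, $\sum w_i=0$. Define
$$\phi_s(\zeta)=\{1-(1-\zeta)^d\}(1-\zeta)^{ds},\qquad v=\phi_0(\gamma)/\gamma.$$
Since $\mathcal L\phi_0=0$, we have $\sum_iw_i\phi_0(\zeta_i)=-v$.

*The two outputs.* A product of Gaussian targets, with their $i$th blocks merged for each $i$, is again a $d$-block Gaussian target. Its sampler runs the factors independently, and its operator norm is the largest of theirs. A factor with independent blocks supplies white noise. We may therefore form each of $Y^+$ and $Y^-$ by adding independent components as follows.

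* To $Y^\pm$, add the corresponding output of Result 1(b) for each pair $(\zeta_i,w_i)$.
* To both, add white noise of variance $A$.
* To $Y^+$ only, add white noise of variance $v$, and $\sqrt v$ times the output of Result 1(a) for $\zeta=\gamma$.

Then $\Sigma_-\le CA$, and
$$R_s^+-R_s^-=\operatorname{Re}\mathcal L\phi_s\qquad\text{for all }s\ge0.$$
At $s=0$ both sides vanish, because the last two components cancel the contribution $-2v$ of the first. We have $\phi_s(0)=0$, while $\sum_{s\ge0}\phi_s=1$ at $\gamma$ and at each $\zeta_i$. Thus
$$\Sigma_+-\Sigma_-=2\Big(\frac1\gamma+\operatorname{Re}\sum_iw_i\Big)=\frac2\gamma.$$
Dividing by $\Sigma_-\le CA$ proves (b).

*Total variation.* Let $s<n$, so that $\deg\phi_s\le dn$. If $L=n$, then $\mathcal L\phi_s=0$, and the two centred Gaussian arrays have the same law.

Otherwise $L=\log m$. On $|\zeta|\le2\rho$, the bound $2d\rho_0\le1$ gives
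$$|\phi_s(\zeta)|\le2d\rho(1+2\rho)^{dn}\le Le^L/n.$$
So $\phi_s$ differs from its Taylor polynomial of degree $M$ by at most $2^{-M}Le^L/n$ on $|\zeta|\le\rho$. Apply $\mathcal L$ to this difference, using (9) and $1/\eta\le A$. This yields
$$|R_s^+-R_s^-|\le2A\,2^{-M}Le^L/n.$$

Let $B_\pm$ be the $n\times n$ covariance matrices of one chain, and let $\Delta=B_+-B_-$. Both matrices are at least $AI$, and $\|\Delta\|_F\le2A\,2^{-M}Le^L$. The two Kullback–Leibler divergences between the one-chain laws sum to
$$\tfrac12\operatorname{tr}(B_-^{-1}\Delta B_+^{-1}\Delta)\le\frac{\|\Delta\|_F^2}{2A^2}.$$
By independence and Pinsker's inequality, the total variation distance for $m$ chains is at most
$$\sqrt m\,2^{-M}Le^L\le m^{5/2-6\log2}\le1/m.$$
This proves (a). ∎

### A.4 Proof of Theorem 3

Put $\Theta=(H/\tau)^{1/\alpha}$, and note that $1/\alpha=d/(d+2)$. Fix a small $c_1=c_1(d)\le1/10$. If $c_1\Theta<1$, the upper bound follows from $\mathcal R\le1$. Otherwise $n\le\tau$ gives $\Theta\le L$, so $j=\lfloor c_1\Theta\rfloor$ lies between 1 and $D$. For $c_1$ small enough, Theorem 1 bounds the risk of $\hat\Sigma_{E,j}$ by
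$$e^{-j}+C\sqrt\kappa\,m^{-1/4}\le C\sqrt\kappa\,e^{-c\Theta}.$$

The outputs in Theorem 2 are Gaussian, so they satisfy Assumption 2. By part (a) of that theorem, every estimator has
$$\mathrm E_+|\hat\Sigma-\Sigma_+|+\mathrm E_-|\hat\Sigma-\Sigma_-|\ge(1-1/m)(\Sigma_+-\Sigma_-).$$
Consequently
$$\mathcal R\ge\left(1-\frac1m\right)\frac{\Sigma_+-\Sigma_-}{\Sigma_++\Sigma_-},\tag{10}$$
and part (b) gives the lower bound.

Finally, suppose $H/\tau\to0$. Fix $m_0$, and replace $m$ by $\max\{m,m_0\}$. This cannot increase $\mathcal R$, and it changes $H$ by a bounded factor. Theorem 2 then gives $\Sigma_+/\Sigma_-\to\infty$, so (10) yields $\liminf\mathcal R\ge1-1/m_0$. Letting $m_0\to\infty$ completes the proof. ∎
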